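# More Clusters than Harmonics: Stable Cluster Cycles in Globally Coupled Phase Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linearly stable phase-locked state of identical, globally coupled phase oscillators, the number of clusters with two or more members cannot exceed the highest harmonic of the interaction function. It is shown that this bound disappears when the phase differences may oscillate. For each population size $N\ge3$, an explicit two-harmonic function, with two parameters taken sufficiently small, has an exponentially stable periodic state for every cyclically ordered partition of the population into groups smaller than $N/2$. One harmonic cannot do this for $N\ge4$. With three harmonics, any number $n\ge4$ of equal clusters can be stabilized arbitrarily close to equal spacing.

**Weak global feedback can divide a population of oscillators into synchronized groups. The usual design rule adds one order of nonlinearity to the feedback for each additional group. We ask whether this cost is necessary. Within the phase model it is not, provided that the groups may move relative to one another. Two harmonics support any number of groups, which take turns in gaining a full cycle on the rest. Three harmonics support any number of groups that oscillate slightly about a regular arrangement.**

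## I. INTRODUCTION

Clustering is a basic form of collective order in globally coupled oscillators [1,2]. Kori, Rusin, Kiss, and Hudson [3] showed how to produce it with delayed polynomial feedback. For a harmonic waveform, feedback of order $S$ sets the first $S$ harmonics of the interaction function, provided that these harmonics are present in the phase response. Because the balanced $n$ cluster state needs an $n$th harmonic, they used feedback of order $n$ to obtain $n\le4$ clusters. Orosz, Moehlis, and Ashwin [4] later designed interaction functions for a large variety of phase-locked cluster patterns.

Do $n$ clusters need $n$ harmonics, or is this only the cost of locking their phases? With one harmonic, the constants of motion of Watanabe and Strogatz [5,6] exclude attractors with many clusters [7]. Two harmonics allow slow switching between two-cluster states [8]. Their bifurcations have been studied in detail for three and four oscillators [9], and it is known that periodic orbits can arise in a global bifurcation as synchrony loses stability [10]. Simulations of large populations have found partial synchrony and oscillating three-cluster states [11]. With inertia, there are also breathing states of two clusters and a solitary oscillator [12]. To our knowledge, stable states with arbitrarily many multi-oscillator clusters have not been obtained with a bounded number of harmonics.

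We construct such states. Sec. II gives the model and the results. Sec. III derives a stability criterion near the loss of synchrony, which Sec. IV applies to two harmonics. Sec. V treats nearly balanced states with three harmonics.

## II. GENERAL FRAMEWORK AND RESULTS

In a rotating frame and with rescaled time, the phase model of Ref. [3] is
$$\dot\phi_i=\frac1N\sum_{j=1}^N H(\phi_j-\phi_i).\tag{1}$$
The constant term of $H$ does not affect phase differences. Suppose that there are $n$ clusters, with distinct phases $\theta_j$ and population fractions $p_j$. Then
$$\dot\theta_j=V(\theta_j),\qquad V(\theta)=\sum_{k=1}^n p_kH(\theta_k-\theta).\tag{2}$$
The linearization of Eq. (1) splits into that of Eq. (2) and perturbations with zero sum inside a single cluster. The latter obey $\dot\xi=V'(\theta_j)\xi$.

In a phase-locked state, all $V(\theta_j)$ have the same value. If $H$ has $S$ harmonics, $V$ crosses this value with negative slope at most $S$ times. Linear stability therefore allows at most $S$ clusters with two or more members.

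We call a cluster solution a *cluster cycle* if its phase differences are periodic and not all constant. It is *stable* if all nontrivial Floquet multipliers of the full system of $N-1$ phase differences lie strictly inside the unit circle. This includes stability against the splitting of clusters.

**Theorem 1.** *Let $N\ge3$ and*
$$H(\phi)=-\tfrac15\cos\phi-\tfrac9{20}\cos2\phi-(2b+\mu)\sin\phi+b\sin2\phi.\tag{3}$$
*There are $b_0(N)>0$ and $\mu_0(N,b)>0$ such that the following holds for $0<b<b_0$ and $0<\mu<\mu_0$. Every partition of the oscillators into groups smaller than $N/2$, in every cyclic order, is the cluster partition of a stable cluster cycle. The number of these coexisting attractors is asymptotic to $(N-1)!/(\ln2)^N$ as $N\to\infty$.*

The only positive sine coefficient in Eq. (3) is the second. This function thus obeys the sign rule used in Ref. [3] to select *two* clusters.

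**Theorem 2.** *For every $n\ge4$ and $\delta>0$ there is an $H$ with three harmonics such that, for every multiple $N$ of $n$, Eq. (1) has a stable cycle of $n$ equal clusters whose spacings always lie within $\delta$ of $2\pi/n$.*

In particular, the order parameter $R_n=|N^{-1}\sum_je^{in\phi_j}|$ can be kept arbitrarily close to 1. Under the conditions recalled in Sec. I, the interaction functions in the two theorems are produced by quadratic and cubic feedback, respectively.

Both proofs follow the slow drift of cross-ratios, which are conserved when $S=1$ [6]. Perturbations of this integrable structure have been used before, for example in Ref. [13]. Define the smooth function
$$\Gamma(\varphi,\psi)=\tfrac12\cot\tfrac{\varphi-\psi}2\,[V(\varphi)-V(\psi)],\qquad\Gamma(\varphi,\varphi)=V'(\varphi).$$
Write $\Gamma_{jk}=\Gamma(\theta_j,\theta_k)$ and $S_{jk}=|\sin\frac{\theta_j-\theta_k}2|$. Then $d\ln S_{jk}/dt=\Gamma_{jk}$. We also set
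$$Y(\theta_1,\theta_2;\theta_3,\theta_4)=\Gamma_{13}+\Gamma_{24}-\Gamma_{14}-\Gamma_{23}=\int_{\theta_2}^{\theta_1}\!d\varphi\int_{\theta_4}^{\theta_3}\!d\psi\;\partial_\varphi\partial_\psi\Gamma.\tag{4}$$

The *shape* $\sigma$ of a configuration is the list of logarithmic cross-ratios
$$\sigma_k=\ln\frac{S_{13}S_{2k}}{S_{1k}S_{23}},\qquad\dot\sigma_k=Y(\theta_1,\theta_2;\theta_3,\theta_k),\qquad k=4,\dots,n.\tag{5}$$
For a fixed cyclic order, it determines the points $e^{i\theta_j}$ up to a Möbius transformation.

Along a cluster cycle, each $\Gamma_{jk}$ with $j\ne k$ has zero mean. For $n\ge3$, the intra-cluster multiplier $\nu_j$ therefore satisfies
$$\ln\nu_j=\oint V'(\theta_j)\,dt=\oint Y_j\,dt,\qquad Y_j=Y(\theta_j,\theta_k;\theta_j,\theta_l),\tag{6}$$
where $j,k,l$ are any distinct indices.

A trigonometric polynomial $g$ of degree at most one obeys
$$\cot\tfrac{\varphi-\psi}2\,[g(\varphi)-g(\psi)]=g'(\varphi)+g'(\psi).\tag{7}$$
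Hence the constant term and first harmonic of $V$ do not contribute to $Y$. For $S=1$, the shape is conserved and $\nu_j=1$. There is then no stable cycle with $n\ge3$ when $N\ge4$, so the number of harmonics in Theorem 1 is minimal.

## III. THEORY OF CLUSTER CYCLES NEAR SYNCHRONY

### A. Stability criterion

Let $G$ be smooth and $2\pi$ periodic, and consider
$$H(\phi)=G(-\phi)-\mu\sin\phi,\qquad G(\phi)=\phi^2+b\phi^3+O(\phi^4),\qquad b>0.\tag{8}$$
Synchrony is weakly unstable for small $\mu>0$. We seek a motion in which the clusters form a *pack* of width $O(\mu)$. The leading cluster leaves the pack, makes an *excursion* around the circle, and rejoins at the rear. The next cluster then does the same.

Fix fractions $0<p_j<1/2$, with indices taken modulo $n$. Put $q_j=1-2p_j$ and $\alpha_j=2\pi p_j$. At $\mu=0$, the lead $\Delta$ of cluster $j$ over a pack of zero width grows at the rate
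$$F_j(\Delta)=(1-p_j)G(\Delta)-p_jG(-\Delta)=(1-\cos\Delta)\,U_j(\Delta).$$
The function $U_j$ is smooth and periodic, with $U_j(0)=2q_j$ and $U_j'(0)=2b$. When $U_j>0$, define
$$\ln\kappa_j=p_j(1-p_j)\int_0^{2\pi}\frac{G'(\Delta)+G'(-\Delta)}{F_j(\Delta)}\,d\Delta,\qquad J_j=-\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\frac{U_j'}{U_j^2}\cot\frac\Delta2\,d\Delta.\tag{9}$$

**Theorem 3.** *In the setting of Eq. (8), with all $p_j<1/2$, assume that $U_j>0$ and $\cos\alpha_j<\kappa_j<1$ for every $j$. For small $\mu>0$, the phase differences of Eq. (2) have an exponentially stable periodic orbit with $\theta_1>\dots>\theta_n>\theta_1-2\pi$. As $\mu\to0$, its intra-cluster multipliers satisfy*
$$\frac{\ln\nu_j}{\mu}\longrightarrow J_j-\frac{b\ln\kappa_j}{q_j^2}-\frac{\pi b\Lambda}{q_j}.\tag{10}$$
*Here $\Lambda$ is the largest eigenvalue of the positive matrix $M$ in Eq. (19), and*
$$\Lambda\ge\min_k\frac{1+\kappa_k}{1-\kappa_k}\tan\pi p_k.\tag{11}$$

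The proof occupies the rest of this section and Appendix A. For $n=3$ there are no shape variables, and statements about them are vacuous.

### B. Motion of the pack

Write $\theta_j=\bar\theta+\mu x_j$ modulo $2\pi$, with $\sum p_jx_j=0$, and let $\tau=\mu t$. On bounded sets, Eq. (2) becomes a smooth $O(\mu)$ perturbation of
$$\frac{dx_j}{d\tau}=x_j^2+x_j-\sum_kp_kx_k^2.\tag{12}$$
On the diagonal, $\partial_\varphi\partial_\psi\Gamma=(V'''+V')/6$. Inside the pack, Eq. (4) therefore gives
$$Y(\theta_1,\theta_2;\theta_3,\theta_4)=\mu^2\big[b(x_1-x_2)(x_3-x_4)+O(\mu)\big].\tag{13}$$

To solve Eq. (12), take $s_1<\dots<s_n<s_1+2\pi$ and $a>0$, and put
$$x_j=\frac a2\Big(C_j-\sum_kp_kC_k\Big),\qquad C_j=\cot\frac{s_j-s}2.$$
The $x_j$ have the same cross-ratios as the $e^{is_j}$. We fix $s_1,s_2,s_3$, so that the remaining $s_k$ encode the shape. Define $W$ and $E$ by
$$W(s)=\prod_k\Big|2\sin\frac{s-s_k}2\Big|^{2p_k},\qquad a=EW(s).$$
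A Möbius map is determined by three points, so $(E,s,\sigma)$ are coordinates for the pack. For $\mu>0$ we use the exact shape (5), which changes these coordinates smoothly by $O(\mu^2)$.

Equation (12) is equivalent to $d\ln|x_j-x_k|/d\tau=x_j+x_k+1$. Substitution, using $W'/W=-\sum p_kC_k$, shows that its solutions are
$$\sigma=\text{const},\qquad\frac{ds}{d\tau}=a,\qquad\frac{dE}{ds}=\frac1W.\tag{14}$$
As $s$ passes $s_j$, the coordinate $x_j$ goes to $+\infty$ and returns from $-\infty$. This is the excursion of cluster $j$. The *limiting motion* is Eq. (14), supplemented by the jump $E\mapsto\kappa_jE$ at each $s_j$.

Choose a section $s=s_0\in(s_1,s_2)$. One round of the limiting motion maps $E$ to $\kappa E+\ell(\sigma)$, where $\kappa=\prod\kappa_j<1$ and $\ell$ is smooth and positive. Along this round, let
$$D_k(E,\sigma)=\int(x_1-x_2)(x_3-x_k)\,d\tau=\frac14\int a\,(C_1-C_2)(C_3-C_k)\,ds.$$

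**Lemma.** *The following statements hold locally uniformly on the section.*

*(i) The return map $(E,\sigma)\mapsto(\hat E,\hat\sigma)$ of Eq. (2) is defined for small $\mu$. As $\mu\to0$, we have $\hat E\to\kappa E+\ell(\sigma)$ and $(\hat\sigma-\sigma)/\mu\to bD$ in $C^1$.*

*(ii) Delimit the excursion of cluster $j$ by requiring its distance from the weighted mean of the others to exceed $Q\mu$. Its contribution to $\mu^{-1}\int Y_k\,dt$ is $J_j-2bQ/q_j+o(1)$ for $k=j$, and $o(1)$ for $k\ne j$. Here $\mu\to0$ first, and then $Q\to\infty$.*

The proof is in Appendix A.

Set $E_*(\sigma)=\ell(\sigma)/(1-\kappa)$ and $D_*(\sigma)=D(E_*(\sigma),\sigma)$. Suppose that $D_*$ has a zero $\sigma_*$ at which all eigenvalues $\lambda$ of its derivative have negative real parts. By the lemma, $(\hat E-E,(\hat\sigma-\sigma)/\mu)$ converges in $C^1$ to a map with a nondegenerate zero at $(E_*,\sigma_*)$. The return map thus has a fixed point converging to this point.

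One multiplier of the fixed point tends to $\kappa$. To find the others, substitute $1+\mu z$ into the characteristic polynomial and divide by $\mu^{n-3}$. The limit is a nonzero multiple of $\det(bD_*'-z)$. The remaining multipliers are therefore $1+\mu b\lambda+o(\mu)$, and the orbit is stable in Eq. (2). It remains to find $\sigma_*$ and to compute $\nu_j$.

### C. Drift of the shape

Take $E=E_*(\sigma)$, so that $a(s)$ is periodic. Let $v_j$ and $u_j$ be the values of $E$ just before and after $s_j$. Then
$$u_j=\kappa_jv_j,\qquad v_{j+1}=u_j+L_j,\qquad L_j=\int_{s_j}^{s_{j+1}}\frac{ds}W.\tag{15}$$
We show that the drift becomes linear, up to a common scale, in the variables $L_j$. The calculation is a form of the Loewner–Kufarev variation of a conformal map.

Let $\bar a$ be the mean of $a$, let $\tilde a$ be its conjugate function, and write
$$\tilde a_j=\tilde a(s_j)=\frac1{2\pi}\oint aC_j\,ds.$$
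For $j\ne k$ we have $C_jC_k=-1-\cot\frac{s_j-s_k}2\,(C_j-C_k)$, whence
$$\frac14\oint aC_jC_k\,ds=-\frac\pi2\Big[\bar a+\cot\frac{s_j-s_k}2\,(\tilde a_j-\tilde a_k)\Big].\tag{16}$$
Thus $D_*=\pi\,\delta\sigma$, where $\delta$ now denotes differentiation along the variation $\delta s_j=-\tilde a_j$ of all $n$ points.

Let $P(\psi)$ be the bounded periodic holomorphic function in the upper half-plane with boundary values $a+i\tilde a$. It satisfies $P(i\infty)=\bar a$. We claim that
$$P'-\sum_kp_k\cot\frac{\psi-s_k}2\,(P-i\tilde a_k)=1+i\bar a.\tag{17}$$

Indeed, $a$ is continuous and $a'=1+aW'/W$. Near $s_k$ this derivative is $O(|s-s_k|^{2p_k-1})$, so it is integrable to some power greater than one. Conjugation preserves Hölder continuity (Privalov) and integrability to such powers (M. Riesz) [14]. Hence $P$ is Hölder continuous up to the boundary, and the left side of Eq. (17) belongs to the Hardy class $H^1$ as a function of $e^{i\psi}$. Its real part on the boundary is 1, so it is constant. Its imaginary part at $i\infty$ is $\bar a$, which proves the claim.

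Near $s_j$, put $\zeta=\psi-s_j$ and define $W_j>0$ by $W\sim W_j|\zeta|^{2p_j}$. Solving the linear equation (17) gives
$$\begin{aligned}P&=i\tilde a_j+\gamma_jW_j\zeta^{2p_j}+\beta_j\zeta+O(|\zeta|^{1+2p_j}),\qquad0\le\arg\zeta\le\pi,\\q_j\beta_j&=1+i\bar a+i\sum_{k\ne j}p_k\cot\frac{s_j-s_k}2\,(\tilde a_j-\tilde a_k),\end{aligned}\tag{18}$$
for some constant $\gamma_j$. The right and left limits of $(P-i\tilde a_j)/W$ are $\gamma_j$ and $\gamma_je^{i\alpha_j}$. Their real parts must be $u_j$ and $v_j$. Their imaginary parts are consequently
$$\frac{u_j\cos\alpha_j-v_j}{\sin\alpha_j}\qquad\text{and}\qquad\frac{u_j-v_j\cos\alpha_j}{\sin\alpha_j}.$$

Choose a smooth $h$ with $h(s_k)=\tilde a_k$. Transporting the integration variable along $-h$ keeps the singular endpoints fixed and gives
$$\delta L_j=\int_{s_j}^{s_{j+1}}\big[\delta(1/W)-(h/W)'\big]\,ds.$$
Here $\delta\ln W=\sum_kp_k\tilde a_k\cot\frac{s-s_k}2$. The imaginary part of Eq. (17) therefore says that $\delta(1/W)=(\tilde a/W)'-\bar a/W$. Inserting the endpoint limits, we obtain
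$$\delta L=ML-\bar aL,\qquad(ML)_j=\frac{\kappa_{j+1}-\cos\alpha_{j+1}}{\sin\alpha_{j+1}}\,v_{j+1}+\frac{1-\kappa_j\cos\alpha_j}{\sin\alpha_j}\,v_j.\tag{19}$$
Since $\kappa<1$, Eq. (15) expresses each $v_j$ as a combination of all the $L_k$ with positive coefficients. Thus $M$ is independent of $\sigma$, and our assumptions make all its entries positive.

By the Schwarz–Christoffel theorem [15], the function with derivative
$$f'(z)=\prod_k(1-ze^{-is_k})^{-2p_k}$$
maps the unit disk onto a convex polygon with exterior angles $\alpha_j$ and sides $L_j$. Every such polygon arises in this way up to similarity, and Möbius-equivalent choices of the $s_k$ give similar polygons. Hence $\sigma\mapsto L$ maps onto the positive rays satisfying the closure condition
$$\sum_jt_jL_j=0,\qquad t_j=e^{i(\alpha_1+\dots+\alpha_j)}.$$

This map is a local diffeomorphism. To see this, consider any variation of the $s_k$ that preserves the ratios of the sides to first order. The vertices then move by an infinitesimal similarity $c_1f+c_2$. The holomorphic vector field $(c_1f+c_2-\delta f)/f'$ is tangent to the unit circle. Near $z_k=e^{is_k}$, the difference $f-f(z_k)$ is $(z-z_k)^{q_k}$ times a nonvanishing analytic function, so the field extends continuously with value $\delta z_k$. By reflection it is an infinitesimal Möbius transformation, and the variation of $\sigma$ vanishes. Both spaces have dimension $n-3$, which proves the assertion.

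By Perron's theorem, $M$ has a positive eigenvector $L_*$ with a simple eigenvalue $\Lambda$, and all other eigenvalues satisfy $|\Lambda'|<\Lambda$. Collecting the terms of Eq. (19) vertex by vertex gives
$$\sum_jt_j(ML)_j=i\sum_j(v_jt_{j-1}-u_jt_j)=i\sum_jt_jL_j.$$
Thus $M$ preserves the closure condition. Because $\Lambda\ne i$, the vector $L_*$ satisfies this condition and corresponds to a shape $\sigma_*$.

The field $D_*$ is the flow induced on rays by $\dot L=\pi ML$. It vanishes at $\sigma_*$, with eigenvalues of the form $\pi(\Lambda'-\Lambda)$. These have negative real parts, so the stable orbit of Eq. (2) exists. Finally, summing Eqs. (15) and (19) over $j$ yields
$$\Lambda=\frac{\sum_j(1+\kappa_j)v_j\tan\pi p_j}{\sum_j(1-\kappa_j)v_j},$$
which implies Eq. (11).

### D. Intra-cluster stability

At $\sigma_*$, the variation $\delta s_j=-\tilde a_j$ preserves the shape. Hence $\tilde a_j=g(s_j)$ for a trigonometric polynomial $g$ of degree at most one. Write $g_j'=g'(s_j)$. Taking $h=g$ above and using Eq. (7) gives $\delta L=(\sum p_kg_k')L$. Therefore $\Lambda=\bar a+\sum p_kg_k'$, and Eq. (18) becomes
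$$\beta_j=\frac{1+i\Lambda}{q_j}+ig_j'.\tag{20}$$

In the limit $\mu\to0$, the excursion of cluster $j$ occupies an interval $s_j-r_-<s<s_j+r_+$. At its ends, $Q=a/r_\pm+O(a)$. By Eq. (18), as $Q\to\infty$,
$$Q=u_jW_jr_+^{-q_j}+\frac1{q_j}+o(1)=v_jW_jr_-^{-q_j}-\frac1{q_j}+o(1).\tag{21}$$
In particular, $r_+/r_-\to\kappa_j^{1/q_j}$.

Let $\int'$ denote integration over the circle with this interval removed. By Eqs. (13), (16), and (7), the motion between excursions contributes to $(\ln\nu_j)/(\mu b)$ the amount
$$\frac14\int'a\,(C_j-C_k)(C_j-C_l)\,ds+o(1)=\int'\frac{a\,ds}{4\sin^2\frac{s-s_j}2}+\pi g_j'+o(1).\tag{22}$$
The other excursion intervals need not be removed, because the integrand is integrable there.

The last integrand is the real part of $(P-i\tilde a_j)/[4\sin^2(\zeta/2)]$. This function is periodic and vanishes at $i\infty$, so its integral over a full period passing above $s_j$ is zero. Near $s_j$ it has the primitive
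$$-\frac{\gamma_jW_j}{q_j}\zeta^{-q_j}+\beta_j\ln\zeta+O(|\zeta|^{2p_j}).$$
Evaluating at $\zeta=-r_-$ and $\zeta=r_+$, we find
$$\int'\frac{a\,ds}{4\sin^2\frac{s-s_j}2}=\frac{W_j}{q_j}\big(u_jr_+^{-q_j}+v_jr_-^{-q_j}\big)-\frac1{q_j}\ln\frac{r_+}{r_-}-\pi\,\mathrm{Im}\,\beta_j+o(1).$$
By Eqs. (20) and (21), the expression (22) equals
$$\frac{2Q}{q_j}-\frac{\ln\kappa_j}{q_j^2}-\frac{\pi\Lambda}{q_j}+o(1).$$
We multiply by $b$ and add the excursions, using part (ii) of the lemma. The terms proportional to $Q$ cancel, and Eq. (10) follows. ∎

## IV. USE OF TWO HARMONICS

We now prove Theorem 1. Up to a constant, Eq. (3) has the form (8) with
$$G(\phi)=(1-\cos\phi)\Big(\frac{11+9\cos\phi}{10}+2b\sin\phi\Big).$$
Fix the fractions $p_j<1/2$. Then
$$U_j=q_j\frac{11+9\cos\Delta}{10}+2b\sin\Delta,\qquad G'(\Delta)+G'(-\Delta)=4b(1-\cos\Delta)(1+2\cos\Delta).$$
For small $b$, the function $U_j$ is positive. Using $\int_0^{2\pi}d\Delta/(11+9\cos\Delta)=\pi/\sqrt{10}$ in Eq. (9), we obtain
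$$\ln\kappa_j=-c_0\frac{p_j(1-p_j)}{q_j}\,b+O(b^2),\qquad c_0=\frac{40\pi}9\Big(\frac{13}{\sqrt{10}}-4\Big)=1.549\ldots$$
Hence $\cos\alpha_j<\kappa_j<1$ for small $b>0$, and Theorem 3 applies. Moreover,
$$q_jJ_j=90\int_0^{2\pi}\frac{1+\cos\Delta}{(11+9\cos\Delta)^2}\,d\Delta+O(b)=\frac{9\pi}{\sqrt{40}}+O(b).$$

The partial fraction expansion of the tangent gives $\tan\pi p>8p/[\pi(1-4p^2)]$ for $0<p<1/2$. Also, $(1+2p)(1-p)\le9/8$. Equation (11) therefore yields
$$\pi b\Lambda\ge\frac{2\pi}{c_0}\min_k\frac{q_k\tan\pi p_k}{p_k(1-p_k)}+O(b)\ge\frac{128}{9c_0}+O(b).$$
Since $9\pi/\sqrt{40}<4.5$ and $128/(9c_0)>9$, the limit (10) is negative for small $b$. The cycle is then stable against splitting. For fixed $N$ there are finitely many ordered partitions, so $b_0$ and $\mu_0$ can be chosen for all of them at once.

To count the attractors, let $B_m\sim m!/[2(\ln2)^{m+1}]$ be the number of ordered partitions of $m$ objects. There are $2B_{N-1}\sim(N-1)!/(\ln2)^N$ cyclically ordered partitions of $N$ objects. The number containing a group of size at least $N/2$ is at most
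$$\sum_{k\ge N/2}\binom NkB_{N-k}=O\!\left(\frac{N!}{(\ln2)^N\lceil N/2\rceil!}\right),$$
which is negligible in comparison. ∎

## V. USE OF THREE HARMONICS

We prove Theorem 2 by averaging near the balanced state. The notation is independent of Secs. III and IV. Take $p_j=1/n$ and
$$H(\phi)=2\cos\phi+2\epsilon\sum_{k=1}^3b_k\sin k\phi,\qquad b_2=-1,\qquad b_3=\frac{2r_0^2}{(n-5/2)^2}.\tag{23}$$
We choose $r_0$ small, then choose $b_1$, and finally take $\epsilon>0$ small. With $z=e^{i\theta}$ and $\rho_k=n^{-1}\sum_jz_j^k$,
$$V=2\,\mathrm{Re}\Big[\bar\rho_1z+i\epsilon\sum_kb_k\bar\rho_kz^k\Big].$$

### A. Amplitude

Following Refs. [5,6], write the phases, up to a common rotation, as
$$z_j=\frac{\zeta_j+r}{1+r\zeta_j},\qquad\zeta_j=e^{i(s_j+\vartheta)},\qquad m_l=\frac1n\sum_je^{ils_j}.$$
The $s_j$ lie near the *regular shape* $s_j=2\pi j/n$. They are normalized by $m_1=0$ and a fixed value of $\sum s_j$. Then $re^{i\vartheta}$ and the shape are local coordinates for the phase differences.

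Let $c_{kl}$ and $d_{kl}$ be the coefficients of $\zeta^l$ in $z^k$ and in $z^k\,ds/d\theta$, where $ds/d\theta=(1+r\zeta)(1+r/\zeta)/(1-r^2)$. For $l\ge k$,
$$c_{kl}=\binom{l-1}{k-1}(-r)^{l-k}[1+O(r^2)],\qquad d_{kl}=\binom{l-2}{k-2}(-r)^{l-k}[1+O(r^2)],$$
where the second formula requires $k\ge2$. In addition, $c_{32},d_{32}=O(r)$, and $d_{1l}=0$ for $l\ge2$. Cauchy's estimate bounds the coefficients by $O((2r)^{l-k})$ uniformly in $l\ge k$, which controls the tails of the sums below. We have
$$\rho_k=r^k+\sum_{l\ge2}c_{kl}m_le^{il\vartheta}.\tag{24}$$

At $\epsilon=0$ the $s_j$ are constant, and $\dot z_j=i(\rho_1+\bar\rho_1z_j^2)$ gives
$$\dot r=-(1-r^2)\,\mathrm{Im}\,\rho_1,\qquad\dot\vartheta=-(1-r^2)\,\mathrm{Re}\,\rho_1/r.\tag{25}$$
Consider $\mathcal E=-(2n)^{-1}\sum_{j\ne k}\ln|z_j-z_k|$. Summing $\Gamma_{jk}$ over pairs gives, for any $\epsilon$,
$$\dot{\mathcal E}=\epsilon\sum_{k=1}^3b_kA_k,\qquad A_k=(n-k)|\rho_k|^2+n\,\mathrm{Re}\Big(\bar\rho_k\sum_{l=1}^{k-1}\rho_l\rho_{k-l}\Big).$$
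At fixed shape,
$$\mathcal E=\text{const}+\tfrac{n-1}2r^2\big[1-\mathrm{Re}(m_2e^{2i\vartheta})\big]+O(r^3).$$
The unperturbed orbits with small $r>0$ are therefore closed. We label them by the geometric mean $\bar r$ of $r$ over $\vartheta$, and denote time averages on them by $\langle\cdot\rangle$.

At the regular shape, $m_l=1$ when $n$ divides $l$, and $m_l=0$ otherwise. The averages $\langle A_k\rangle$ are analytic in $\bar r$, with
$$\langle A_1\rangle\sim(n-1)\bar r^2,\qquad\langle A_2\rangle\sim c\,\bar r^4,\qquad\langle A_3\rangle=O(\bar r^2).$$
Here $c=2(n-1)$ for $n\ge5$, and $c=24$ for $n=4$. Choose $b_1$ so that $\sum b_k\langle A_k\rangle/\langle A_1\rangle$ vanishes at $\bar r=r_0$. Its derivative there is $-2cr_0/(n-1)+O(r_0^2)<0$. The amplitude is thus stable in the averaged system.

### B. Shape and intra-cluster stability

Cross-ratios are Möbius invariant, so $Y$ can be computed after pulling $V$ back to the variable $s$. We may discard harmonics of degree at most one. The averages of $\dot\sigma$ and $Y_j$ are then those produced by the vector field $\epsilon X(s)$, where
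$$X(s)=2\,\mathrm{Re}\sum_{l\ge2}X_le^{ils},\qquad X_l=i\sum_{k=2}^3b_k\big\langle\bar\rho_kd_{kl}e^{il\vartheta}\big\rangle.\tag{26}$$
At $r=r_0$, the leading part of $b_2c_{2l}d_{2l}+b_3c_{3l}d_{3l}$ is
$$g_l=(l-1)\,r_0^{2l-4}\left[\frac{(l-2)^2}{(n-5/2)^2}-1\right].\tag{27}$$
Our choice of $b_3$ makes $g_l<0$ for $2\le l<n$, and $g_n>0$.

The relabeling $s_j\mapsto s_{j+1}-2\pi/n$ multiplies $X_l$ by $e^{2\pi il/n}$. At the regular shape, $X_l$ therefore vanishes unless $n$ divides $l$. All $X(s_j)$ are equal, so this shape has no drift at any amplitude. The Jacobian of the averaged system is consequently block triangular.

On the orbit with regular shape and $\bar r=r_0$, Eq. (25) shows that $r$ and $\dot\vartheta$ are constant up to relative errors $O(r_0^{n-2})$. The terms $r^k$ in Eq. (24) thus contribute only $O(r_0^{2n-2})$ to $X_n$. It follows that $X_n=ig_n[1+o(1)]$ as $r_0\to0$. The terms with $l\ge2n$ contribute $O(r_0^{2n-2})$ to $X'$. Since the $X(s_j)$ are equal, the average of $Y_j/\epsilon$ is
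$$X'(s_j)=-2ng_n[1+o(1)]<0.\tag{28}$$

Next perturb the $s_j$ by a Fourier mode $\eta_j$ of index $\pm l$, with $2\le l\le n/2$, at fixed $\bar r$. These modes span the shape directions, and symmetry makes each mode space invariant under the linearization. Both $\delta m_{l'}$ and $\delta X_{l'}$ vanish unless $l'\equiv\pm l\pmod n$. In particular, they vanish for $2\le l'<l$.

By Eq. (25), the relative changes of $r$ and $\dot\vartheta$ are $O(r_0^{l-2})$. Since $n\ge4$, we have $b_k\rho_kd_{kl'}=O(r_0^{l'})$ for $k=2,3$. These changes therefore contribute $O(r_0^{l+l'-2})$ to $\delta X_{l'}$. The direct variation of the moments in Eq. (24) contributes $O(r_0^{l+l'-4})$. Hence
$$\delta X_l=ig_l\,\delta\bar m_l+O(r_0^{2l-3}),$$
while the terms with $l'>l$, and also $X'(s_j)\eta_j$, are $O(r_0^{2l-3})$. The linearized shape equation is
$$\frac{\dot\eta_j}\epsilon=\frac{2lg_l}n\sum_k\cos\big(l(s_j-s_k)\big)\,\eta_k+O(r_0^{2l-3}|\eta|).$$
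Its eigenvalues on this mode space are $\epsilon lg_l[1+o(1)]$, doubled when $l=n/2$. They have negative real parts for small $r_0$.

The averaged system thus has a hyperbolic sink. By the averaging theorem [16], for small $\epsilon>0$ there is an exponentially stable periodic orbit of the phase differences of Eq. (2), converging to the corresponding unperturbed orbit. Equations (6) and (28) give $\nu_j<1$, independently of $N$. The spacings differ from $2\pi/n$ by $O(r_0)$, which proves Theorem 2. ∎

## VI. CONCLUDING REMARKS

The number of harmonics limits the number of phase-locked clusters, but two harmonics already support arbitrarily many moving ones. For the function (3), with parameters chosen according to $N$, the proportion of cyclically ordered partitions that carry an attractor tends to one. These attractors outnumber the $(N-1)!$ permutations of a splay state, familiar from attractor crowding [17], by an exponential factor.

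Equation (27) connects the second construction with the design rule of Ref. [3]. A small collective oscillation mixes the available harmonics and generates effective higher ones. The $n$th is attractive and those of order $2$ to $n-1$ are repulsive, as that rule prescribes.

The results concern the phase model. The cycles are hyperbolic and so persist under sufficiently small changes of $H$, but they attract weakly. The logarithms of their intra-cluster multipliers are of order $\mu$ in Theorem 1 and $\epsilon r_0^{2n-4}$ in Theorem 2. We have not estimated their basins or their tolerance to noise. It also remains open which partitions containing a group of at least half the population can be stabilized with two harmonics.

## APPENDIX A: PASSAGE THROUGH AN EXCURSION

We prove the lemma of Sec. III B. Let cluster $j$ make the excursion, and drop the index from $p_j,q_j,F_j,U_j$. Let $\theta_*$ be the weighted mean of the other clusters and $w$ their width. Put
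$$\Delta=\theta_j-\theta_*,\qquad d=\min(\Delta,2\pi-\Delta),\qquad I=q\ln w+p\ln F(\Delta)-\ln\mu.$$
We work where $d\ge Q\mu$ and $(I,\sigma)$ lies in a fixed compact set. Since $F$ is comparable to $d^2$,
$$w=O\big(\mu(\mu/d)^{\chi}\big),\qquad\chi=2p/q>0.\tag{A1}$$
The symbol $O_1$ denotes a bound that also holds for first derivatives in $(I,\sigma)$ at fixed $\Delta$, or in $(E,\sigma)$ inside the pack. Its constants are independent of large $Q$ and small $\mu$.

*Coordinates.* Write $\theta_k=\theta_*+wy_k$ for $k\ne j$. The factors $w$ and $\sin(\Delta/2)$ cancel from the cross-ratios, so $\sigma$ is a smooth function of $(y,w,w\cot\frac\Delta2)$. When the last two arguments vanish, $\sigma$ consists of the logarithmic cross-ratios of the $y_k$ and $\infty$, which are coordinates for the normalized $y$. By Eq. (A1) and the implicit function theorem, $(\Delta,I,\sigma)$ are coordinates and $\theta_k-\theta_*=O_1(w)$.

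*The excursion.* Expand Eq. (2) about $\theta_*$. Terms linear in $w$ cancel from $\dot\Delta$, because $\theta_*$ is the weighted mean. We obtain
$$\dot\Delta=F+\mu\sin\Delta+O_1(w^2),\qquad\frac{\dot w}w=pG'(-\Delta)+O_1(\mu),\qquad\dot\sigma=O_1(wd).$$
The last estimate follows from Eq. (4), integrated along shortest arcs. Both arcs have length $O(d)$, and at least one has length at most $w$.

For large $Q$ we have $\dot\Delta=F[1+O_1(\mu/d)]>0$. Using $qG'(-\Delta)+F'=(1-p)[G'(\Delta)+G'(-\Delta)]$, we find
$$\frac{dI}{d\Delta}=p(1-p)\frac{G'(\Delta)+G'(-\Delta)}F+O_1\Big(\frac\mu{d^2}\Big),\qquad\frac{d\sigma}{d\Delta}=O_1\Big(\frac wd\Big).$$
The two error bounds have integrals $O(Q^{-1})$ and $O(\mu Q^{-\chi})$. Solutions therefore remain in a suitably enlarged compact set. Gronwall's inequality for the variational equation shows that the passage from $\Delta=Q\mu$ to $\Delta=2\pi-Q\mu$ acts as
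$$I\mapsto I+\ln\kappa_j+O_1(Q^{-1}+Q\mu),\qquad\sigma\mapsto\sigma+O_1(\mu Q^{-\chi}).\tag{A2}$$

*Matching.* Fix $Q$, let $\mu\to0$, and put $r=|s-s_j|$. At either end of the excursion,
$$w/\mu=ac_1,\qquad Q=ac_2/r,\qquad a=Er^{2p}c_3,$$
where the $c_i(s,\sigma)$ are positive and smooth across $s=s_j$. These relations give $r=O_1(Q^{-1/q})$, and show that the flow (14) crosses both ends transversally for large $Q$. Since $F/\mu^2\to qQ^2$ there, they also give
$$e^I=q^pc_1^qc_2^{2p}c_3\,E.$$
As $Q\to\infty$, the factor multiplying $E$ has the same $C^1$ limit at both ends. Equation (A2) thus gives the jump $E\mapsto\kappa_jE$ in the limit.

Between excursions, for fixed $Q$, the rescaled orbit stays in a compact set. Smooth dependence on $\mu$ and Eq. (13) give $C^1$ convergence of the increments of $E$ and $\sigma/\mu$ to their integrals along Eq. (14). Near $s_j$, the integrands with respect to $r$ are $O_1(r^{-2p})$ and $O_1(r^{2p-1})$. The omitted tails therefore vanish in $C^1$ as $Q\to\infty$. The return map does not depend on $Q$, so composing the $n$ passages proves part (i).

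*Intra-cluster terms.* For $k\ne j$, Eq. (4) gives $Y_k=O(wd)$. Its time integral over the excursion is $O(\mu Q^{-\chi})$.

For $k=j$, collapsing the pack to $\theta_*$ changes $Y_j$ by $O(wd)$. The term $\mu\sin\phi$ does not contribute, by Eq. (7). Thus
$$Y_j=F'-F\cot\tfrac\Delta2+O(wd)=(1-\cos\Delta)\,U'+O(wd).$$
Dividing by $\dot\Delta$ and integrating, we obtain
$$\begin{aligned}\int Y_j\,dt&=\int_{Q\mu}^{2\pi-Q\mu}\frac{U'\,d\Delta}{U+\mu\cot(\Delta/2)}+O(\mu Q^{-\chi})\\&=\ln\frac{U(-Q\mu)}{U(Q\mu)}+\mu J_j+O(\mu Q^{-1}+\mu Q^{-\chi})+o(\mu).\end{aligned}$$
For fixed $Q$, the logarithm is $-2bQ\mu/q+o(\mu)$. This proves part (ii). ∎
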